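# MINIMUM ENERGY PER SECRET BIT IN WIRELESS DOWNLINK WITH MANY EAVESDROPPERS: SDP BOUNDS AND NON-GAUSSIAN ARTIFICIAL NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks how much energy a multiple-antenna transmitter (Alice) must spend, over all codes, to reach a single-antenna receiver (Bob) while keeping $M$ non-colluding single-antenna eavesdroppers (Eves) ignorant. The channels are static and known to Alice. We compare the minimum energy per secret nat, $E^\star$, with the value $Q_0$ of one semidefinite program (SDP), in units where $E^\star=1$ without Eves. For all channels, $Q_0\le E^\star\le Q_0(28+200\log_2Q_0)$. If every Eve's signal-to-noise ratio (SNR) under matched beamforming differs from Bob's by a fixed relative margin, then $E^\star/Q_0$ is bounded and tends to one as $Q_0\to\infty$, uniformly in the numbers of antennas and Eves. This limit is attained with a non-Gaussian artificial noise (AN) aimed at Bob himself. We also show that jointly optimized beamforming and Gaussian AN needs at most $1/(1-e^{-R})$ times the minimum power at a secrecy rate of $R$ nats. This factor is the exact worst case at every $R$. The energy per nat of that design can be of order $(E^\star)^2$.

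***Index Terms***— Artificial noise, transmit beamforming, compound wiretap channel, energy per bit, SDP

## 1. INTRODUCTION

This paper studies the least power with which a multiple-antenna transmitter can serve one receiver and exclude many others. Liao, Chang, Ma and Chi [1, 2] posed this as a joint design of a beamformer and a Gaussian AN covariance, and solved it by SDP relaxation when Bob's channel is known. Their solution is optimal within that signaling format. We ask how it compares with the best code of any kind, and what the best code costs.

AN was introduced by Goel and Negi [3]. Its covariance has since been optimized for secrecy rate [4], also outside Bob's null space [4, 5]. With one Eve, beamforming achieves the secrecy capacity [6], and the minimum energy per bit is known [7]. With several Eves the model is a compound wiretap channel [8]. Its capacity has been found under degradedness [8, 9], for a class of parallel channels [10], and for uncertainty sets governed by a worst-case Eve [11]. Gaussian signaling is known to be improvable with several legitimate receivers [12] or under fading [13]. To our knowledge, no earlier result gives the energy per bit, or the worst-case power loss of Gaussian AN, in the general setting of [1].

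We introduce an SDP with value $Q(R)$, put $Q_0=Q(0)$, and prove the following for known static channels and single-antenna receivers. All constants are independent of the numbers of antennas and Eves.

- The minimum power at rate $R$ lies between $(1-e^{-R})Q(R)$ and $Q(R)$, and the design of [1] needs at most $Q(R)$ (Proposition 1).
- Under a fixed SNR margin between Bob and each Eve, $E^\star=(1+o(1))Q_0$ as $Q_0\to\infty$ (Proposition 2). This is our main result. It covers the regime where secrecy is expensive, such as stronger Eves at small angles from Bob.
- Without a margin, $E^\star$ is within a factor $O(1+\log Q_0)$ of $Q_0$ (Proposition 3).
- The worst-case power loss of the design of [1] is exactly $1/(1-e^{-R})$ (Proposition 4).

The converse is the correlated-noise argument of [6, 14]. The new ingredients are the transmit strategies that meet it.

## 2. SIGNAL MODEL AND PROBLEM STATEMENT

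Alice sends $\mathbf x(t)\in\mathbb C^{N_t}$. Bob and the Eves receive
$$y(t)=\mathbf h^H\mathbf x(t)+n(t),\qquad z_m(t)=\mathbf g_m^H\mathbf x(t)+v_m(t),\quad m=1,\dots,M. \tag{1}$$
After rescaling, the noises are i.i.d. $\mathcal{CN}(0,1)$ and $\|\mathbf h\|=1$. Information is measured in nats.

A rate $R$ is *achievable with power $P$* if there are length-$n$ codes, with randomized encoders and a uniform message $\Omega$, such that $\frac1n\sum_t\mathrm E\|\mathbf x(t)\|^2\le P$ and, as $n\to\infty$:

- $\liminf H(\Omega)/n\ge R$;
- Bob's error probability tends to zero;
- $I(\Omega;z_m^n)/n\to0$ for every $m$.

Let $P^\star(R)$ be the infimum of such $P$. Padding a code with silence shows that $P^\star(R)/R$ is nondecreasing. The minimum energy per secret nat is therefore
$$E^\star=\inf_{R>0}P^\star(R)/R=\lim_{R\downarrow0}P^\star(R)/R. \tag{2}$$
The energy per bit is $E^\star\ln2$.

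The design of [1] sends $\mathbf x=\mathbf ws+\boldsymbol\zeta$, where we take $s\sim\mathcal{CN}(0,1)$ and independent AN $\boldsymbol\zeta\sim\mathcal{CN}(\mathbf 0,\boldsymbol\Sigma)$. Its signal-to-interference-plus-noise ratios are
$$\mathrm{SINR}_b=\frac{|\mathbf h^H\mathbf w|^2}{1+\mathbf h^H\boldsymbol\Sigma\mathbf h},\qquad \mathrm{SINR}_{e,m}=\frac{|\mathbf g_m^H\mathbf w|^2}{1+\mathbf g_m^H\boldsymbol\Sigma\mathbf g_m}.$$
Optimizing also over the SINR targets that support rate $R$ gives
$$P_{\rm AN}(R)=\inf\Big\{\|\mathbf w\|^2+\mathrm{Tr}(\boldsymbol\Sigma):\ \frac{1+\mathrm{SINR}_b}{1+\mathrm{SINR}_{e,m}}\ge e^R\ \ \forall m\Big\}. \tag{3}$$
We put $E_{\rm AN}=\inf_{R>0}P_{\rm AN}(R)/R$, which allows the design to be used in bursts.

We use the following standard coding theorem ([8]; see [11] for continuous alphabets).

**Fact 1.** *Let $\mathbf X$ be an input for a block of $\ell$ channel uses, with outputs $Y$ and $Z_m$. Let $(F,U)\to\mathbf X\to(Y,Z_m)$ be a Markov chain, with $F$ finite-valued. Then the rate*
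$$\ell^{-1}\min_m\,[I(U;Y|F)-I(U;Z_m|F)]$$
*is achievable with any power above $\mathrm E\|\mathbf X\|^2/\ell$.*

Here $F$ is a time-sharing variable: one concatenates blocks in which each value of $F$ occurs with nearly its probability. Taking $U=s$ gives $P^\star(R)\le P_{\rm AN}(R)$.

## 3. PROPOSED POWER BOUNDS AND TRANSMIT STRATEGIES

We first derive the SDP and a coding lemma, and then use the lemma in three transmit strategies.

### 3.1. Bounding the Minimum Power by an SDP

For $\mathbf K\succeq\mathbf 0$ and $\theta\in\mathbb C$, let
$$q_m(\mathbf K,\theta)=(\mathbf h^H-\theta\mathbf g_m^H)\,\mathbf K\,(\mathbf h^H-\theta\mathbf g_m^H)^H.$$
For $R\ge0$, define
$$Q(R)=\min_{\mathbf K\succeq\mathbf 0}\ \mathrm{Tr}(\mathbf K)\quad\text{s.t.}\quad q_m(\mathbf K,\theta)+|\theta|^2\ge e^R\ \ \forall\,\theta,\,m, \tag{4}$$
with $Q(R)=\infty$ if (4) is infeasible. Problem (4) is an SDP, since its $m$th constraint is equivalent to
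$$\begin{bmatrix}\mathbf h^H\mathbf K\mathbf h-e^R&\mathbf h^H\mathbf K\mathbf g_m\\ \mathbf g_m^H\mathbf K\mathbf h&1+\mathbf g_m^H\mathbf K\mathbf g_m\end{bmatrix}\succeq\mathbf 0.$$
The constraint says that Eve $m$ cannot linearly estimate $\mathbf h^H\mathbf x$ with mean square error below $e^R$. Taking $\theta=0$ shows that $Q_0=Q(0)\ge1$. Write $\lambda=e^R$.

*Upper bound.* Given a feasible $\mathbf K$, put
$$\kappa=\mathbf h^H\mathbf K\mathbf h,\qquad \mathbf w=\mathbf K\mathbf h/\sqrt\kappa,\qquad \boldsymbol\Sigma=\mathbf K-\mathbf w\mathbf w^H. \tag{5}$$
Then $\boldsymbol\Sigma\succeq\mathbf 0$ by the Cauchy–Schwarz inequality. Also $\boldsymbol\Sigma\mathbf h=\mathbf 0$, so $\mathbf h^H\mathbf x=\sqrt\kappa\,s$ and $\mathrm{SINR}_b=\kappa$. The least mean square error at Eve $m$ is $\kappa/(1+\mathrm{SINR}_{e,m})$, so (4) reads
$$1+\mathrm{SINR}_{e,m}\le\kappa/\lambda. \tag{6}$$
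Hence (5) is feasible in (3), and $P_{\rm AN}(R)\le Q(R)$.

*Lower bound.* Take codes achieving $R>0$ with power $P$. Along a subsequence, $\frac1n\sum_t\mathrm E\,\mathbf x(t)\mathbf x(t)^H$ converges to some $\mathbf K$ with $\mathrm{Tr}(\mathbf K)\le P$.

Fix $m$ and $|\theta|<\lambda$. Reliability and secrecy depend only on the marginal channels. We may therefore make the two noises jointly circular Gaussian with $\mathrm E\,n(t)v_m(t)^*=\theta/\lambda$. Let $\mathsf h$ denote differential entropy. Fano's inequality and secrecy give
$$
\begin{aligned}
nR-o(n)&\le I(\Omega;y^n)-I(\Omega;z_m^n)\le I(\mathbf x^n;y^n|z_m^n)\\
&\le\sum_t\big[\mathsf h\big(y(t)-\theta z_m(t)\big)-\mathsf h\big(n(t)\,|\,v_m(t)\big)\big].
\end{aligned}
$$
By the Gaussian maximum-entropy bound and concavity of the logarithm,
$$\lambda\le\frac{q_m(\mathbf K,\theta)+1-2|\theta|^2/\lambda+|\theta|^2}{1-|\theta|^2/\lambda^2}.$$
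This rearranges to
$$\frac{q_m(\mathbf K,\theta)}{1-1/\lambda}+|\theta|^2\ge\lambda.$$
The last inequality is trivial for $|\theta|\ge\lambda$. Thus $\mathbf K/(1-1/\lambda)$ is feasible in (4). Together with (2) and $Q(R)\ge Q_0$, this proves the following.

**Proposition 1** *For all channels and all $R>0$,*
$$(1-e^{-R})\,Q(R)\le P^\star(R)\le P_{\rm AN}(R)\le Q(R). \tag{7}$$
*In particular, $E^\star\ge Q_0$.*

If $Q_0=\infty$, no positive rate is achievable. We assume $Q_0<\infty$ from now on.

### 3.2. Coding Against Several Eves

The next step lets Alice concede a different part of the signal to each Eve. It is a Marton-type construction [15], analyzed by random binning in the manner of [16].

Consider a Markov chain $(B_1,\dots,B_J)\to U\to\mathbf X\to(Y,Z_m)$ on one block, where the $B_j$ are random vectors and $\mathrm E\|\mathbf X\|^2<\infty$. Assume that $B_1,\dots,B_J$ are *conditionally independent given $Y$*. For each Eve choose a set $\mathcal T_m\subseteq\{1,\dots,J\}$, and put
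$$r_m=I(U;Y)-\sum_{j\in\mathcal T_m}I(B_j;Y)-I(U;Z_m|B_{\mathcal T_m}). \tag{8}$$
We show that $\min_m r_m$ nats per block are achievable.

Quantizing each $B_j$ preserves the conditional independence and does not increase $I(B_j;Y)$. As the quantization is refined, $I(U;Z_m|B_{\mathcal T_m})=I(U;Z_m)-I(B_{\mathcal T_m};Z_m)$ converges to its original value. So we may take the $B_j$ finite-valued.

Take $n$ independent copies of all variables. The Slepian–Wolf theorem [17] gives functions $F_j$ of $B_j^n$ with
$$H(F_j)\le nH(B_j|Y)+o(n),\qquad H(B_j^n|F_j,Y^n)=o(n).$$
The second relation gives $H(F_j|Y^n)=nH(B_j|Y)-o(n)$. Consequently
$$I(F_j;Y^n)=o(n),\qquad H(B_j^n|F_j)\le nI(B_j;Y)+o(n).$$

Let $F=(F_1,\dots,F_J)$. By conditional independence,
$$I(F;Y^n)=H(F)-\sum_jH(F_j|Y^n)\le\sum_jI(F_j;Y^n)=o(n).$$
Hence $I(U^n;Y^n|F)=nI(U;Y)-o(n)$. For Eve $m$, the Markov chain gives
$$
\begin{aligned}
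I(U^n;Z_m^n|F)&\le H(B_{\mathcal T_m}^n|F)+I(U^n;Z_m^n|B_{\mathcal T_m}^n,F)\\
&\le n\sum_{j\in\mathcal T_m}I(B_j;Y)+nI(U;Z_m|B_{\mathcal T_m})+o(n).
\end{aligned}
$$
Applying Fact 1 to $(F,U^n)$ and letting $n\to\infty$ yields the following lemma.

**Lemma 1** *If $B_1,\dots,B_J$ are conditionally independent given $Y$, then $\min_m r_m$ nats per block are achievable with any energy per block above $\mathrm E\|\mathbf X\|^2$.*

One special case, essentially the separate-codebook idea of [10], will be used repeatedly. Call a pair $(U,\mathbf X)$ for one channel use a *mode*. Its *advantage* over Eve $m$ is $\Delta_m=I(U;Y)-I(U;Z_m)$.

Send independent modes $(U_j,\mathbf X_j)$ in successive channel uses, with advantages $\Delta_{j,m}$. Take $B_j=U_j$ and $\mathcal T_m=\{j:\Delta_{j,m}<0\}$. Then $r_m=\sum_j[\Delta_{j,m}]^+$. Repeating modes and approximating by rational proportions, we get, for any weights $\nu_j\ge0$,
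$$\sum_j\nu_j[\Delta_{j,m}]^+\ge1\ \ \forall m\quad\Longrightarrow\quad E^\star\le\sum_j\nu_j\,\mathrm E\|\mathbf X_j\|^2. \tag{9}$$

Thus we may split the Eves into groups and bound $E^\star$ by the sum of one *cost* per group. Costs are obtained in either of two ways.

**(C1)** A mode with advantage at least $\Delta>0$ over every Eve in the group gives the cost $\mathrm E\|\mathbf X\|^2/\Delta$.

**(C2)** A random beam $\mathbf v$ with $\mathrm E\big[|\mathbf h^H\mathbf v|^2-|\mathbf g_m^H\mathbf v|^2\big]^+\ge\Delta>0$ for every Eve in the group gives the cost $\mathrm E\|\mathbf v\|^2/\Delta$.

To verify (C2), draw $J$ samples $\mathbf v_j$ and fix them. Use the modes $(s,\sqrt\alpha\,\mathbf v_js)$ with weights $1/(J\alpha\Delta)$. As $\alpha\to0$, we have $\Delta_{j,m}/\alpha\to|\mathbf h^H\mathbf v_j|^2-|\mathbf g_m^H\mathbf v_j|^2$. Then let $J\to\infty$ and apply the law of large numbers to the finitely many averages in (9).

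### 3.3. Proposed Strategy Using Non-Gaussian AN

We now show that the bound $E^\star\ge Q_0$ is asymptotically attained. Let $a_m=\mathbf g_m^H\mathbf h$. Then $|a_m|^2$ is the ratio of Eve $m$'s SNR to Bob's when Alice beamforms along $\mathbf h$. Assume that, for some $\eta\in(0,1]$,
$$\big||a_m|^2-1\big|\ge\eta,\qquad m=1,\dots,M. \tag{10}$$

Let $\mathbf K$ solve (4) with $R=0$. Let $\boldsymbol\xi$ be the projection of a $\mathcal{CN}(\mathbf 0,\mathbf K)$ vector onto $\mathbf h^\perp$, so that $\mathrm E\|\boldsymbol\xi\|^2\le Q_0$.

For an Eve with $|a_m|>1$, divide her output by $a_m$ and drop the index $m$. She observes
$$Z=\mathbf h^H\mathbf X+\mathbf d^H\mathbf X+\sqrt\tau\,V,\qquad \mathbf d^H=\mathbf g^H/a-\mathbf h^H,\quad \tau=|a|^{-2},$$
where $V\sim\mathcal{CN}(0,1)$ and $\mathbf d^H\mathbf h=0$. Put $\delta=1-\tau$ and $\sigma^2=\mathbf d^H\mathbf K\mathbf d$, so that $\mathbf d^H\boldsymbol\xi\sim\mathcal{CN}(0,\sigma^2)$. Constraint (4) at $\theta=1/a$ and assumption (10) give
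$$\sigma^2\ge\delta\ge\delta_0:=\eta/(1+\eta). \tag{11}$$
Fix $\beta\in(0,1/4)$ and split the Eves into three groups.

*Group 1: $|a|^2\le1-\eta$.* The mode $(s,\mathbf hs)$ has advantage at least $\ln\frac2{2-\eta}\ge\eta/2$. Its cost is at most $2/\eta$.

*Group 2: $|a|>1$ and $\sigma^2>1/\beta$.* Use $U=s$ and $\mathbf X=\sqrt3\,\mathbf hs+\sqrt{3\beta}\,\boldsymbol\xi$. Bob's SINR is $3$, and each Eve's is at most $1$. The cost is at most $(3+3\beta Q_0)/\ln2\le5+5\beta Q_0$.

*Group 3: $|a|>1$ and $\sigma^2\le1/\beta$.* This group determines the leading term. Choose $\Lambda>0$ with $(1+\Lambda)e^{-\Lambda}\le\beta$, and set
$$\rho=\beta\delta_0,\qquad T=\frac6{\rho\beta},\qquad D=1+\frac{\sqrt{\Lambda(1+T/\beta)}}{\delta_0}.$$
On $\mathbb C$, define
$$\omega(x)=e^{(1-\rho)|x|^2}\,\mathbb 1\{|x|\le D\},\qquad p=\Big(1+\int\omega\Big)^{-1}. \tag{12}$$
The exponent in (12) is positive. All these parameters depend only on $\eta$ and $\beta$.

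Let $A$ have density proportional to $\omega$. Let $U\in\{0,1\}$ have $\Pr(U=1)=p$, with $U,A,\boldsymbol\xi$ independent. Alice sends
$$\mathbf X=\begin{cases}\sqrt T\,\boldsymbol\xi,&U=1,\\ A\,\mathbf h,&U=0.\end{cases} \tag{13}$$
Both symbols are pure noise, and Bob hears only the second. Rare, costly symbols are familiar from capacity per unit cost [18, 19]. The new point is the density of $A$. It grows slowly enough that Bob can recognize his silence, yet fast enough that a stronger Eve attributes the leaked noise $\mathbf d^H\boldsymbol\xi$ to $A$.

At any receiver, write the joint densities of the output with $U=1$ and with $U=0$ as $pf_1$ and $pf_0$. Then $f_1$ is a probability density, and $f_0$ is the convolution of $\omega$ with that receiver's noise density. We have
$$H(U|\text{output})=p\int f_1\ln\Big(1+\frac{f_0}{f_1}\Big)+p\int f_0\ln\Big(1+\frac{f_1}{f_0}\Big). \tag{14}$$
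The second integral lies in $[0,1]$, because $\ln(1+u)\le u$.

For Bob, $f_1(y)=\pi^{-1}e^{-|y|^2}$. Dropping the cutoff in (12) and completing the square gives
$$f_0(y)\le\rho^{-1}e^{(1/\rho-1)|y|^2}.$$
Thus $f_0/f_1\le(\pi/\rho)e^{|y|^2/\rho}$, and (14) yields
$$H(U|Y)\le p\big[\ln(1+\pi/\rho)+1/\rho+1\big]\le6p/\rho=\beta pT. \tag{15}$$

For an Eve in Group 3, $f_1$ is the $\mathcal{CN}(0,v)$ density with $v=\tau+T\sigma^2$. By (11) and $T\ge1$,
$$\max\{1,T\delta\}\le v\le1+T/\beta.$$
In particular, $f_1\le1/\pi$.

Let $|z|^2\le\Lambda v$. The points $x=z/\delta+\sqrt\tau\,u$ with $|u|\le1$ satisfy $|x|\le D$ and $x-z=\tau z/\delta+\sqrt\tau\,u$. Restricting the convolution to these points gives
$$
\begin{aligned}
f_0(z)&\ge\frac1\pi\int_{|u|\le1}\exp\Big((1-\rho)\Big|\frac z\delta+\sqrt\tau u\Big|^2-\Big|\frac{\sqrt\tau z}\delta+u\Big|^2\Big)\,du\\
&\ge\exp\Big(\frac{\delta-\rho}{\delta^2}|z|^2-\frac12\Big).
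\end{aligned}
$$
The second step is Jensen's inequality for $u$ uniform on the unit disc, where $\mathrm Eu=0$ and $\mathrm E|u|^2=1/2$.

Since $\ln\pi>1/2$ and $\rho\le\beta\delta$, it follows that
$$\ln\big(1+f_0(z)/f_1(z)\big)\ge(1-\beta)|z|^2/\delta\qquad\text{for }|z|^2\le\Lambda v.$$
Moreover,
$$\int_{|z|^2\le\Lambda v}|z|^2f_1(z)\,dz=v\big(1-(1+\Lambda)e^{-\Lambda}\big)\ge(1-\beta)T\delta.$$
Therefore (14) gives
$$H(U|Z)\ge(1-\beta)^2pT. \tag{16}$$

By (15) and (16), the advantage $H(U|Z)-H(U|Y)$ is at least $(1-3\beta)pT$ for every Eve in the group. The energy of (13) is at most $pTQ_0+D^2$. Adding the three costs,
$$E^\star\le\Big(\frac1{1-3\beta}+5\beta\Big)Q_0+\frac{D^2}{(1-3\beta)pT}+5+\frac2\eta.$$
Choosing $\beta$ small gives our main result.

**Proposition 2** *For all $\eta\in(0,1]$ and $\gamma>0$ there is a finite constant $c(\eta,\gamma)$ such that, for all $N_t$, all $M$ and all channels satisfying (10),*
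$$Q_0\le E^\star\le(1+\gamma)\,Q_0+c(\eta,\gamma). \tag{17}$$
*Hence, for fixed $\eta$, the ratio $E^\star/Q_0$ is bounded, and it tends to one uniformly as $Q_0\to\infty$.*

### 3.4. Beam Hopping for Arbitrary Channels

We next drop assumption (10). Let $\mathbf K$ solve (4) with $R=0$, and take $\kappa,\mathbf w,\boldsymbol\Sigma$ from (5). Then $1\le\kappa\le Q_0$. For a given Eve, we now write $a=\mathbf g^H\mathbf w/\sqrt\kappa$ and $b=(\mathbf g^H\boldsymbol\Sigma\mathbf g)^{1/2}$. Inequality (6) becomes
$$\kappa|a|^2\le(\kappa-1)(1+b^2). \tag{18}$$
We group the Eves by the size of $b$.

*Eves with $b>1/4$.* Use the beamformer $\sqrt{18}\,\mathbf w$ with AN covariance $18\boldsymbol\Sigma$. Since $(1+b^2)/(1+18b^2)\le1/2$, (18) bounds the Eve's SINR by $9(\kappa-1)$. Bob's SINR is $18\kappa$. The advantage is at least $\ln2$, so the cost is at most $18Q_0/\ln2\le26Q_0$.

*Eves with $b\le1/(2\sqrt\kappa)$.* By (18),
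$$|\mathbf h^H\mathbf w|^2-|\mathbf g^H\mathbf w|^2=\kappa-\kappa|a|^2\ge1-\kappa b^2\ge3/4.$$
Applying (C2) with $\mathbf v=\mathbf w$ gives a cost of at most $2Q_0$.

*The remaining Eves.* For each of them there is an integer $j$ such that $x=2^j$ satisfies
$$1/(4b)<x\le1/(2b).$$
Then $1<x<\sqrt\kappa$, so at most $\frac12\log_2Q_0$ values of $j$ occur. For the group with a given $j$, use the random beam
$$\mathbf v=x\,\mathbf w/\sqrt\kappa+\boldsymbol\zeta,\qquad\boldsymbol\zeta\sim\mathcal{CN}(\mathbf 0,\boldsymbol\Sigma).$$
Here $\boldsymbol\zeta$ is a publicly known perturbation of the beam. We have $\mathrm E\|\mathbf v\|^2\le Q_0$ and $\mathbf h^H\mathbf v=x$. Also, $|\mathbf g^H\mathbf v|$ is distributed as $\big||a|x+bu\big|$ with $u\sim\mathcal{CN}(0,1)$.

By (18), $|a|x\le x(1+b^2/2)\le x+b/4$. The event $|u+1|\le1/4$ has probability at least $e^{-25/16}/16>1/80$. On this event, since $x\ge4b$,
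$$\big||a|x+bu\big|\le\big||a|x-b\big|+b/4\le x-b/2.$$
Furthermore $x^2-(x-b/2)^2=xb-b^2/4>1/5$. Thus (C2) applies with $\Delta=1/400$, and each such group costs at most $400Q_0$. Summing the costs proves the following.

**Proposition 3** *For all $N_t$, all $M$ and all channels,*
$$Q_0\le E^\star\le Q_0\,(28+200\log_2Q_0). \tag{19}$$

For comparison, consider the Gaussian design $(\sqrt2\,\mathbf w,2\boldsymbol\Sigma)$. It has power $2Q_0$. By (18), its rate is at least $\ln\frac{2\kappa+1}{2\kappa-1}\ge1/\kappa$. Hence
$$E_{\rm AN}\le2Q_0^2\le2(E^\star)^2. \tag{20}$$
Section 4 shows that the exponent two cannot be lowered.

### 3.5. Exact Worst-Case Loss of Gaussian AN

We finally show that the factor $1-e^{-R}$ in (7) is sharp. Let $N_t=M\ge2$. Let $\mathbf u_1,\dots,\mathbf u_M\in\mathbb R^{M-1}$ be the unit vertices of a regular simplex, so that
$$\sum_m\mathbf u_m=\mathbf 0,\qquad\mathbf u_m^H\mathbf u_l=-\frac1{M-1}\ \ (m\ne l),\qquad\frac1M\sum_m\mathbf u_m\mathbf u_m^H=\frac{\mathbf I}{M-1}.$$
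For $\tau,\epsilon>0$, take
$$\mathbf h=(1,\mathbf 0),\qquad\mathbf g_m=\tau^{-1/2}(1,\epsilon\mathbf u_m),\qquad G=(M-1)/\epsilon^2. \tag{21}$$

*The Gaussian design.* Let $(\mathbf w,\boldsymbol\Sigma)$ be feasible in (3) with power $P$. Average the numerators and the denominators of the Eves' SINRs over $m$. The cross terms cancel, so
$$\max_m\mathrm{SINR}_{e,m}\ge\frac{|w_1|^2}{\tau+\Sigma_{11}+P/G},\qquad\mathrm{SINR}_b=\frac{|w_1|^2}{1+\Sigma_{11}}.$$
Using $(1+x)/(1+y)\le\max\{1,x/y\}$, we obtain
$$e^R\le\max\Big\{1,\frac{\tau+\Sigma_{11}+P/G}{1+\Sigma_{11}}\Big\}\le\max\{1,\tau+P/G\}.$$
Therefore, for $R>0$,
$$P_{\rm AN}(R)\ge G\,(e^R-\tau). \tag{22}$$

*A better code.* Fix $R>0$ and put $\lambda=e^R$, $M=\lfloor\lambda\rfloor+1$. Choose $\mu\in(\lambda,M)$ and set
$$\tau=\frac{\mu(M-\mu)}{M-1},\qquad k=\frac{M-1}{\mu-1},\qquad\psi_\infty=\frac{(\mu-1)^2}{M-1}.$$
For $L>0$, let $\psi=\psi_\infty L/(1+L)$. Take $U=\mathbf X=(S,\mathbf X')$, where $S\sim\mathcal{CN}(0,L)$ and $\mathbf X'\sim\mathcal{CN}(\mathbf 0,\psi\epsilon^{-2}\mathbf I)$ are independent. Define
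$$W_m=\epsilon\,\mathbf u_m^H\mathbf X',\qquad B_m=S+kW_m.$$
Since $k^2\psi_\infty=M-1$, we have, for $m\ne l$,
$$\mathrm{Cov}(B_m,B_l\,|\,Y)=\frac L{1+L}-\frac{k^2\psi}{M-1}=0.$$
These variables are jointly circular Gaussian, so the $B_m$ are conditionally independent given $Y$.

Apply Lemma 1 with $\mathcal T_m=\{m\}$. Bob's noiseless signal is $B_m-kW_m$. Eve $m$'s is $\tau^{-1/2}(B_m-(k-1)W_m)$. With $\psi'=\mathrm{Var}(W_m|B_m)=\psi L/(L+k^2\psi)$, (8) becomes
$$r_m=I(\mathbf X;Y|B_m)-I(\mathbf X;Z_m|B_m)=\ln\frac{1+k^2\psi'}{1+(k-1)^2\psi'/\tau}.$$
As $L\to\infty$, we have $\psi'\to\psi_\infty$. The numerator tends to $M$ and the denominator to $M/\mu$, so $r_m\to\ln\mu>R$. Thus, for some $L$ independent of $\epsilon$,
$$P^\star(R)\le L+G\psi_\infty.$$
Combining this with (22) gives
$$\liminf_{\epsilon\to0}\frac{P_{\rm AN}(R)}{P^\star(R)}\ge\frac{\lambda-\tau}{\psi_\infty}.$$
As $\mu\downarrow\lambda$, the right-hand side tends to $\lambda/(\lambda-1)$. Proposition 1 supplies the matching upper bound.

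**Proposition 4** *For every $R>0$,*
$$\sup\frac{P_{\rm AN}(R)}{P^\star(R)}=\frac1{1-e^{-R}}, \tag{23}$$
*where the supremum is over all channels (1) with $P^\star(R)<\infty$. It is approached with $N_t=M=\lfloor e^R\rfloor+1$.*

## 4. EXAMPLES AND DISCUSSIONS

The examples below are analytical. The first concerns moderate rates. At 1, 2 and 4 secret bits per channel use, (23) equals about 3.01, 1.25 and 0.28 dB. No code can save more than this over the design of [1], however many Eves there are. Below one bit, two antennas and two Eves already produce the worst case.

The second example is the channel (21) with fixed $\tau<1$ and $G\to\infty$. This covers both a shrinking angle and a growing array. Put $\delta=1-\tau$. Averaging the constraints (4) at $\theta=\sqrt\tau$ gives $Q_0\ge\delta G$. The matrix
$$\mathbf K=\mathrm{diag}\big(1+\sqrt G,\ \epsilon^{-2}(\delta+G^{-1/2})\,\mathbf I\big)$$
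leaves each Eve a mean square error of exactly one. Hence $Q_0\le\delta G+2\sqrt G+1$, and Proposition 2 gives $E^\star\sim\delta G$.

On the other hand,
$$e^R-\tau=\tau(e^R-1)+\delta e^R\ge(\tau+e\delta)R.$$
So (22) yields
$$\liminf_{G\to\infty}\frac{E_{\rm AN}}{E^\star}\ge e+\frac\tau{1-\tau}.$$
In this limit Gaussian AN wastes at least 4.34 dB. It wastes at least 5.7 dB when the Eves have twice Bob's SNR under matched beamforming.

As the last example, take (21) with $M=2$, $\tau=1$ and $\epsilon\le1$, so that $\mathbf g_\pm=(1,\pm\epsilon)$. By (22), $E_{\rm AN}\ge\epsilon^{-2}$. Against Eve $\pm$, the beam $(1,\mp1)$ has cost $2/(2\epsilon-\epsilon^2)\le2/\epsilon$ by (C2). Hence $E^\star\le4/\epsilon$ and
$$E_{\rm AN}\ge(E^\star)^2/16.$$
By (20), $E^\star\to\infty$ as $\epsilon\to0$. Thus Gaussian AN can asymptotically double the energy penalty of secrecy in decibels, and (20) shows that it does no worse.

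The results have limits. Proposition 2 does not give $E^\star$ exactly for a fixed channel. Its constant $c(\eta,\gamma)$ is very large because $p$ in (12) is very small, so (13) establishes a fundamental limit and is not offered as a practical modulation. We also do not know whether the logarithm in (19) is necessary when (10) fails.
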